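# THE WEIGHTS FOR WHICH AVERAGED ALTERNATING REFLECTIONS CONVERGE IN NORM FOR THREE OR MORE CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The averaged alternating reflections (AAR) method treats $J$ closed convex sets in a Hilbert space by passing to a weighted product space, where it becomes Spingarn's method. If the sets intersect, it converges weakly for all weights. We determine how far this can be improved to norm convergence when $J\ge3$. The weights for which the iterates converge in norm form a $G_\delta$ set. It is contained in the set of weights for which the shadows converge in norm, which is an $F_{\sigma\delta}$ set. In $\ell^2$ there is no other restriction: every such pair of sets is realized by one closed convex cone and $J-1$ closed linear subspaces. For example, norm convergence can fail for equal weights only, or hold for equal weights only. For two intersecting sets, by contrast, norm convergence from every starting point does not depend on the weights.

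**Keywords:** Averaged alternating reflections, Borel class, convex cone, Douglas–Rachford algorithm, method of partial inverses, norm convergence, product space, weak convergence.

## 1 Introduction

Our standing assumptions are that

$$X \text{ is a real Hilbert space} \tag{1}$$

and that

$$C_1,\dots,C_J\ \ (J\ge2)\text{ are nonempty closed convex subsets of } X,\text{ with intersection } C. \tag{2}$$

Let $\Delta=\{\lambda\in\,]0,1[^J:\sum_j\lambda_j=1\}$. Each $\lambda\in\Delta$ defines an inner product $\langle\mathbf x,\mathbf y\rangle_\lambda=\sum_j\lambda_j\langle x_j,y_j\rangle$ on $\mathbf X=X^J$. Let $\mathbf A$ be the diagonal of $\mathbf X$, and let $\mathbf B=C_1\times\dots\times C_J$. Bauschke, Combettes, and Luke [3, Section 4] apply the *averaged alternating reflections (AAR)* method to this pair:

$$\mathbf x_n=T_\lambda^n\mathbf x_0,\qquad T_\lambda=\tfrac12(R_{\mathbf A}R_{\mathbf B}+I)=I-P_{\mathbf B}+P_{\mathbf A}(2P_{\mathbf B}-I). \tag{3}$$

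We call $z_n=\sum_j\lambda_jx_{n,j}$ the *shadow* of $\mathbf x_n$, so that $P_{\mathbf A}\mathbf x_n=(z_n,\dots,z_n)$. The shadows are the iterates of Spingarn's method of partial inverses [17]. The general convergence theory is as follows.

**Fact 1.1** *Let $\lambda\in\Delta$ and $\mathbf x_0\in\mathbf X$.*

(i) *If $C\ne\varnothing$, then $(\mathbf x_n)$ converges weakly to a fixed point of $T_\lambda$. Otherwise $\|\mathbf x_n\|_\lambda\to+\infty$.*

(ii) *The sequence $(P_{\mathbf B}\mathbf x_n-P_{\mathbf A}\mathbf x_n)$ converges in norm.*

(iii) *If $\sum_j\lambda_jd(\cdot,C_j)^2$ has a minimizer, then $(z_n)$ converges weakly to one.*

*Proof.* For (i) and (ii), see [12] and [3, Theorems 3.13 and 3.17]. For (iii), see [18] when $C\neq\varnothing$, and [4, 6] in general. ☐

By (ii), our results on the shadows apply equally to $(P_{\mathbf B}\mathbf x_n)$.

Weak convergence of projection methods cannot always be upgraded. Hundal [10] showed this for alternating projections; see also [5, 7]. Bùi and Combettes [8] did so for the Douglas–Rachford and partial inverse methods with general monotone operators. Recently, Bùi, Luo, and Wang [9] and Quan and Patrinos [16] gave counterexamples for AAR with two intersecting convex sets.

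These results exhibit individual operators for which norm convergence fails. In (3), however, the user chooses among a whole simplex of operators. When $C\ne\varnothing$, all of them solve the same problem, because $\sum_j\lambda_jN_{C_j}=\sum_jN_{C_j}$ [3, Remark 4.1]. One might hope that norm convergence is independent of this choice, or at least stable under small changes of it. We know of no earlier example with intersecting sets in which the choice matters.

To make the question precise, set

$$G(\mathbf x_0)=\{\lambda\in\Delta:(\mathbf x_n)\text{ converges in norm}\},\qquad S(\mathbf x_0)=\{\lambda\in\Delta:(z_n)\text{ converges in norm}\}. \tag{4}$$

Let $G_*$ and $S_*$ be the respective intersections of these sets over all $\mathbf x_0\in\mathbf X$. Our goal is to describe exactly which sets occur. For $J\ge3$ and $X=\ell^2$, the possible pairs $(G_*,S_*)$ are precisely the pairs $G\subset S\subset\Delta$ in which $G$ is a $G_\delta$ set and $S$ is an $F_{\sigma\delta}$ set. The same holds for $(G(\mathbf x_0),S(\mathbf x_0))$.

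Section 2 shows that these conditions are necessary. Section 3 develops the parts of a construction, and Section 4 assembles them into the main result, Theorem 4.2. Section 5 shows that three sets are needed: for two intersecting sets, each of $G_*$ and $S_*$ is either empty or all of $\Delta$.

Three ideas in the construction are borrowed. Moving an orbit through orthogonal directions on ever slower time scales goes back to Hundal [10]. Our way of moving it is modeled on Moreau's sweeping process [13]. Our use of Bernstein polynomials comes from the theory of Bernoulli factories [11].

**Notation.** The projector, reflector, and normal cone map of a closed convex set $D$ are $P_D$, $R_D=2P_D-I$, and $N_D$. The polar of a cone $D$ is $D^\ominus$. Distances in $X$ and $\mathbf X$ are written $d$ and $d_\lambda$. Borel classes are relative to $\Delta$, and an $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets. Finally, $\mathbb N=\{0,1,2,\dots\}$.

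## 2 Fixed points and Borel classes

The operator $T_\lambda$ is firmly nonexpansive [3, Proposition 3.1]. By (3), $\mathbf x$ is fixed if and only if $P_{\mathbf B}\mathbf x\in\mathbf A$ and $\mathbf x-P_{\mathbf B}\mathbf x\in\mathbf A^\perp$. Hence

$$\operatorname{Fix}T_\lambda=\Big\{(c+u_j/\lambda_j)_{1\le j\le J}:\ c\in C,\ u_j\in N_{C_j}(c),\ \textstyle\sum_ju_j=0\Big\}. \tag{5}$$

The conditions on $(c,u_1,\dots,u_J)$ do not involve $\lambda$.

**Proposition 2.1** *Let $\lambda\in\Delta$.*

(i) *The starting points for which $(\mathbf x_n)$ converges in norm form a closed set. So do those for which $(z_n)$ converges in norm.*

(ii) *If $C\neq\varnothing$, then $(\mathbf x_n)$ converges in norm if and only if $\inf_nd_\lambda(\mathbf x_n,\operatorname{Fix}T_\lambda)=0$.*

(iii) *If $C\neq\varnothing$ and $d(z_n,C)\to0$, then $(z_n)$ converges in norm.*

(iv) *If the sets $C_j$ are cones, then $T_\lambda$ is positively homogeneous, $\operatorname{Fix}T_\lambda$ is a convex cone, and*

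$$\|T_\lambda\mathbf x\|_\lambda\le\|\mathbf x\|_\lambda,\qquad\langle T_\lambda\mathbf x,\mathbf p\rangle_\lambda\ge\langle\mathbf x,\mathbf p\rangle_\lambda\qquad(\mathbf x\in\mathbf X,\ \mathbf p\in\operatorname{Fix}T_\lambda). \tag{6}$$

*Proof.* Items (i) and (ii) follow from nonexpansiveness. For (iii), the sequence $(\mathbf x_n)$ is Fejér monotone with respect to $\mathbf A\cap\mathbf B$. Its projections $(P_Cz_n,\dots,P_Cz_n)$ onto this set therefore converge in norm [2, Proposition 5.7]. For (iv), projectors onto cones are positively homogeneous. To obtain (6), take $t=0$ and $t\to+\infty$ in $\|T_\lambda\mathbf x-t\mathbf p\|_\lambda^2\le\|\mathbf x-t\mathbf p\|_\lambda^2$. ☐

**Proposition 2.2** *The set $G(\mathbf x_0)$ is a $G_\delta$ set, $S(\mathbf x_0)$ is an $F_{\sigma\delta}$ set, and $G(\mathbf x_0)\subset S(\mathbf x_0)$. If $X$ is separable, the same holds for $G_*$ and $S_*$.*

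*Proof.* The inclusion is clear. Each $\mathbf x_n$ depends continuously on $\lambda$, so the Cauchy criterion shows that $S(\mathbf x_0)$ is an $F_{\sigma\delta}$ set. If $C=\varnothing$, then $G(\mathbf x_0)=\varnothing$. Otherwise, by (5), the function $\lambda\mapsto\inf_nd_\lambda(\mathbf x_n,\operatorname{Fix}T_\lambda)$ is an infimum of continuous functions. Its zero set $G(\mathbf x_0)$ is thus a $G_\delta$ set. Finally, by Proposition 2.1(i), the intersections defining $G_*$ and $S_*$ may be restricted to a countable dense set of starting points. ☐

The next lemma is a form of the classical Hahn–Sierpiński description of convergence sets [15].

**Lemma 2.3** *For every $F_{\sigma\delta}$ set $S\subset\Delta$, there are continuous functions $\rho_m\colon\Delta\to[0,1]$ such that $S=\{\lambda:\rho_m(\lambda)\to0\}$.*

*Proof.* If $S=\varnothing$, take $\rho_m=1$. Otherwise, write $S=\bigcap_s\bigcup_lA_{s,l}$, where the sets $A_{s,l}$ are nonempty, closed, and increasing in $l$. Let $\chi\colon\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[1,2]$, and equal to $0$ outside $[1/2,4]$. Enumerate the functions

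$$\lambda\mapsto2^{-s}\chi\big(2^rd(\lambda,A_{s,l})\big)\qquad(s,l,r\in\mathbb N).$$

Fix $s$ and $\lambda$. If $\lambda\in\bigcup_lA_{s,l}$, only finitely many pairs $(l,r)$ give a nonzero value. Otherwise, since $\operatorname{diam}\Delta<2$, infinitely many pairs give the value $2^{-s}$. ☐

## 3 The geometry of one cone and several subspaces

In this section and the next, $J\ge3$. Let $X=Z\oplus Y$, where $Z$ and $Y$ have countable orthonormal bases $(f_k)_{k\in\mathbb N}$ and $(e_i)_{i\in\mathcal I}$. Each index $i$ is given a *type* $\tau(i)\in\{1,\dots,J\}$. Put $\Gamma_1=\{2,\dots,J\}$ and $\Gamma_t=\{t\}$ for $t\ge2$.

We shall choose finitely supported vectors $a_k\in Y$, whose supports cover $\mathcal I$, and numbers $\theta_k>0$ with $\sum_k\theta_k\|a_k\|<+\infty$. The sets are

$$\begin{aligned}C_1&=\Big\{\textstyle\sum_ks_k(f_k+\theta_ka_k):\ s\in\ell^2,\ s\ge0\Big\},\\ C_j&=\big\{x\in X:\langle x,e_i\rangle=0\text{ whenever }j\in\Gamma_{\tau(i)}\big\}\qquad(2\le j\le J).\end{aligned} \tag{7}$$

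The convex cone $C_1$ is closed, since it is the graph of a bounded linear operator over a closed cone. Also, $C_2\cap\dots\cap C_J=Z$.

From now on we suppress $\lambda$ in the names of operators. Let $T_\infty$ be the operator (3) for the sets (7). Let $T_k$ be the operator obtained when $\theta_l$ is replaced by $0$ for all $l>k$. Let $\mathcal I_k$ be the union of the supports of $a_0,\dots,a_k$, and set

$$\mathbf X_k=\big(\operatorname{span}(\{f_0,\dots,f_k\}\cup\{e_i:i\in\mathcal I_k\})\big)^J,\qquad\mathbf F_k=\mathbf X_k\cap\operatorname{Fix}T_k.$$

The finite-dimensional space $\mathbf X_k$ is invariant under $T_k$. By Fact 1.1(i), the limit $\Pi_k=\lim_nT_k^n$ is a nonexpansive retraction of $\mathbf X_k$ onto $\mathbf F_k$. These objects depend only on the data chosen up to time $k$.

Set

$$\mu_t=\sum_{j\in\Gamma_t}\lambda_j,\qquad\beta_t=\frac1{\lambda_1}+\frac1{\mu_t}\qquad(1\le t\le J). \tag{8}$$

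For $i$ of type $t$, define $\mathbf e_i\in\mathbf X$ as follows. Its first component is $e_i/(\lambda_1\sqrt{\beta_t})$, its components with $j\in\Gamma_t$ are $-e_i/(\mu_t\sqrt{\beta_t})$, and its other components are $0$. The vectors $\mathbf e_i$ are orthonormal and lie in $\mathbf A^\perp$. Write $\xi_i(\mathbf x)=\langle\mathbf x,\mathbf e_i\rangle_\lambda$ and $\mathbf f_k=(f_k,\dots,f_k)$, and put

$$D_k=\Big\{\xi\in\mathbb R^{\mathcal I_k}:\ \sum_i\beta_{\tau(i)}^{-1/2}\langle a_l,e_i\rangle\,\xi_i\le0\ \text{ for }0\le l\le k\Big\}. \tag{9}$$

**Proposition 3.1** *Let $k\in\mathbb N$.*

(i) *If $\xi\in D_k$, then $\sum_i\xi_i\mathbf e_i\in\mathbf F_k$. If $\langle a_l,e_i\rangle\le0$ for all $l\in\mathbb N$, then $\mathbf e_i$ is fixed by every $T_l$, including $T_\infty$.*

(ii) *If $\mathbf p\in\mathbf F_k$, then the shadow of $\mathbf p$ lies in $C$, and $(\xi_i(\mathbf p))_{i\in\mathcal I_k}\in D_k$. Moreover, $\mathbf p-\sum_i\xi_i(\mathbf p)\mathbf e_i$ is fixed by $T_l$ for $k\le l\le\infty$.*

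*Proof.* Apply (5) to $T_l$. It gives $c\in Z$, $u_j\in C_j^\perp\subset Y$ for $j\ge2$, and hence $u_1\in Y$. The condition on $u_1$ thus reduces to $\langle a_r,u_1\rangle\le0$ for all $r\le l$.

The point $\sum_i\xi_i\mathbf e_i$ has the form (5) with $c=0$ and $u_1=\sum_i\beta_{\tau(i)}^{-1/2}\xi_ie_i$. This proves (i).

Now write $\mathbf p\in\mathbf F_k$ in the form (5). Its shadow is $c$, which is a nonnegative combination of the first $k+1$ generators of $C_1$. Hence $c\in C$. Since $\sum_{j\in\Gamma_{\tau(i)}}\langle u_j,e_i\rangle=-\langle u_1,e_i\rangle$, we have

$$\xi_i(\mathbf p)=\beta_{\tau(i)}^{1/2}\langle u_1,e_i\rangle. \tag{10}$$

Thus $(\xi_i(\mathbf p))\in D_k$, and subtracting $\sum_i\xi_i(\mathbf p)\mathbf e_i$ replaces $u_1$ by $0$. ☐

Each new vector $a_k$ therefore imposes one more linear inequality on the numbers $\xi_i$. We use the following terms to describe the effect.

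- A *chain* is a finite sequence $\mathbf p_k,\mathbf p_{k+1},\dots$ with $\mathbf p_k\in\mathbf F_k$, $\|\mathbf p_k\|_\lambda\le1$, and $\mathbf p_l=\Pi_l\mathbf p_{l-1}$. Its *defect* at stage $l$ is $d_\lambda(\mathbf p_{l-1},\mathbf F_l)$.
- A nonempty set $U\subset\mathcal I_k$ is a *port* at time $k$ if, for every $\lambda$, we have $D_k=H\times D'$ with $H\subset\mathbb R_+^U$ and $D'\subset\mathbb R^{\mathcal I_k\setminus U}$. A union of disjoint ports is a port.
- An index $i$ is *live* if $\{i\}$ is a port with $H=\mathbb R_+$. It is *dead* if $\xi_i=0$ on $D_k$, and *new* if $i\notin\mathcal I_k$.

By (6) and Proposition 3.1(i),

$$\text{along a chain, }\xi_i\text{ is nonnegative and nondecreasing while }i\text{ is live.} \tag{11}$$

In the next three propositions, $Q\subset\Delta$ is compact and $0<\varepsilon<1$.

**Proposition 3.2 (junction)** *Let $U$ be a port at time $k$, let $V$ be a finite nonempty set of new indices, and let $c_i>0$ for $i\in V$. One can append vectors $a_{k+1},\dots,a_{k'}$ so that the indices in $U$ become dead, those in $V$ become live, and all other live indices stay live throughout. Moreover, for any positive $\theta_0,\dots,\theta_{k'}$ and any $\lambda\in Q$, every chain $\mathbf p_k,\dots,\mathbf p_{k'}$ has defects at most $\varepsilon$ and satisfies*

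$$\xi_i(\mathbf p_{k'})^2\ \ge\ (1-\varepsilon)\,\frac{c_i^2/\beta_{\tau(i)}}{\sum_{r\in V}c_r^2/\beta_{\tau(r)}}\,\sum_{r\in U}\xi_r(\mathbf p_k)^2\qquad(i\in V). \tag{12}$$

*Proof.* For a large integer $N$, append the vectors

$$\frac sN\sum_{i\in U}e_i-\Big(1-\frac sN\Big)\sum_{i\in V}c_ie_i\qquad(s=0,1,\dots,N),$$

followed by the vectors $-e_i$, $i\in V$. The assertions about dead and live indices follow from (9).

Define $\alpha,\gamma\in\mathbb R^{U\cup V}$ by $\alpha_i=\beta_{\tau(i)}^{-1/2}$ on $U$ and $\gamma_i=c_i\beta_{\tau(i)}^{-1/2}$ on $V$, with all other entries zero. Write $D_k=H\times D'$. After step $s$, the cone (9) is $H_s\times D'$, where

$$H_s=\Big\{\zeta\in H\times\mathbb R^V:\ \langle\gamma,\zeta\rangle\ge0,\ \ \tfrac sN\langle\alpha,\zeta\rangle\le\big(1-\tfrac sN\big)\langle\gamma,\zeta\rangle\Big\}.$$

Let $1\le s\le N$ and $\zeta\in H_{s-1}\setminus H_s$. The violation $\delta=\frac sN\langle\alpha,\zeta\rangle-(1-\frac sN)\langle\gamma,\zeta\rangle$ satisfies

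$$0<\delta\le\min\{\langle\alpha,\zeta\rangle,\ \langle\alpha+\gamma,\zeta\rangle/N\}.$$

Multiply the $U$-part of $\zeta$ by $1-\delta/\langle\alpha,\zeta\rangle$, and add $\delta\gamma/\|\gamma\|^2$. This produces a point of $H_s$ at distance at most $\delta(1/\min_{i\in U}\alpha_i+1/\|\gamma\|)$ from $\zeta$. Hence there is $M\ge1$, independent of $N$ and of $\lambda\in Q$, such that

$$d(\zeta,H_s)\le M\|\zeta\|/N\qquad(\zeta\in H_{s-1}). \tag{13}$$

Take $N\ge M^2/\varepsilon$, and follow $\zeta=(\xi_i)_{i\in U\cup V}$ along a chain. Its $V$-part is initially zero, so nothing moves at step $0$. At step $s\ge1$, the defect is at most $M/N\le\varepsilon$, by (13) and Proposition 3.1.

Let $\zeta$ and $\zeta^+$ be the values before and after step $s\geq1$, and put $\hat\zeta=P_{H_s}\zeta$. The point $\sum_i\hat\zeta_i\mathbf e_i$ is fixed at this step. Thus (6) gives $\langle\zeta^+,\hat\zeta\rangle\ge\langle\zeta,\hat\zeta\rangle=\|\hat\zeta\|^2$, whence

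$$\|\zeta^+\|^2\ge\|\hat\zeta\|^2\ge(1-M^2/N^2)\|\zeta\|^2.$$

Over the $N$ steps, $\|\zeta\|^2$ retains at least the fraction $1-M^2/N\ge1-\varepsilon$ of its initial value.

Every vector supported on $V$ and orthogonal to $\gamma$ belongs to $H_s\cap(-H_s)$. By (6), $\zeta$ remains orthogonal to all such vectors. After step $N$, the $U$-part of $\zeta$ vanishes, so $\zeta$ is a nonnegative multiple of $\gamma$. The remaining steps therefore have defect zero, and (12) follows. ☐

The proportions in (12) depend on the weights. For $J\ge3$ they determine the weights.

**Lemma 3.3** *The continuous map $w=(w_1,\dots,w_J)$, where $w_t=\beta_t^{-1}/\sum_s\beta_s^{-1}$, is injective on $\Delta$.*

*Proof.* Put $\sigma=1/\lambda_1$, so that $1/\mu_t=\beta_t-\sigma$. Since $J\ge3$, we have $0<\sigma<\beta_1<\beta_t$ for $t\ge2$. The identity $\mu_1=\sum_{t\ge2}\mu_t$ reads

$$\sum_{t=2}^J\frac{\beta_1-\sigma}{\beta_t-\sigma}=1.$$

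The left side is strictly decreasing in $\sigma\in\,]0,\beta_1[$. It is also unchanged when $(\beta,\sigma)$ is multiplied by a positive number.

If $w(\lambda')=w(\lambda)$, then $\beta(\lambda')=r\beta(\lambda)$ for some $r>0$, and consequently $1/\lambda_1'=r/\lambda_1$. By (8), $1/\lambda_j'=r/\lambda_j$ for every $j$. Hence $\lambda'=\lambda$. ☐

**Proposition 3.4 (divider)** *Let $i$ be live at time $k$, and let $\rho\colon\Delta\to[0,1]$ be continuous. One can append finitely many junctions, ending at a time $k'$, that create two live indices $i',i''$ of type $1$. The index $i$ and all other created indices become dead, and the other live indices stay live throughout. For any positive $\theta_0,\dots,\theta_{k'}$ and any $\lambda\in Q$, every chain $\mathbf p_k,\dots,\mathbf p_{k'}$ has defects at most $\varepsilon$ and satisfies*

$$\xi_{i'}(\mathbf p_{k'})^2\ge\rho(\lambda)\,\xi_i(\mathbf p_k)^2-\varepsilon,\qquad\xi_{i''}(\mathbf p_{k'})^2\ge(1-\rho(\lambda))\,\xi_i(\mathbf p_k)^2-\varepsilon. \tag{14}$$

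*Proof.* By Lemma 3.3 and Tietze's theorem, there is a continuous function $\phi\colon\overline\Delta\to\,]0,1[$ with $|\phi\circ w-\rho|\le\varepsilon/3$ on $Q$. For a word $\omega\in\{1,\dots,J\}^R$, let $\nu(\omega)\in\overline\Delta$ be its vector of letter frequencies. Choose $R$ so large that the Bernstein polynomial

$$B(w)=\sum_\omega w_{\omega_1}\cdots w_{\omega_R}\,\phi(\nu(\omega))$$

is within $\varepsilon/3$ of $\phi$ on $\overline\Delta$.

Starting from $i$, build a tree of junctions of depth $R$. Each has one input and $J$ outputs, of types $1,\dots,J$, with all coefficients equal to $1$. Its proportions in (12) are $w_1,\dots,w_J$.

At the leaf $\omega$, attach a junction with two outputs of type $1$ and squared coefficients $\phi(\nu(\omega))$ and $1-\phi(\nu(\omega))$. Merge all the first outputs into $i'$ by one junction, and all the second outputs into $i''$ by another.

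Use the tolerance $\varepsilon/(3R+6)$ in every junction. Each route from $i$ passes through $R+2$ junctions. Hence (11) and (12) give

$$\xi_{i'}(\mathbf p_{k'})^2\ge(1-\varepsilon/3)\,B(w(\lambda))\,\xi_i(\mathbf p_k)^2,$$

and the same bound for $i''$ with $1-B$ in place of $B$. This implies (14). ☐

Along an orbit of $T_l$, the distance to $\mathbf F_l$ does not increase. A small defect therefore keeps the shadows near $C$. The next device is an elastic collision. It transfers $\xi_i$ to a new index with almost no loss, and in doing so it forces an excursion of the shadow.

**Proposition 3.5 (collision)** *Let $i$ be live at time $k-1$ and let $i^+$ be new, both of type $1$. Set $a_k=e_i-e_{i^+}$. Then $\{i,i^+\}$ is a port at time $k$, and the other live indices stay live. For every sufficiently small $\theta_k>0$, there is $n^*\in\mathbb N$ with the following property. If $\lambda\in Q$, $\mathbf p\in\mathbf F_{k-1}$, $\|\mathbf p\|_\lambda\le1$, and $\xi=\xi_i(\mathbf p)$, then:*

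(i) $d_\lambda(\mathbf p,\mathbf F_k)\le\xi$;

(ii) $\langle T_k^n\mathbf p,\mathbf f_k\rangle_\lambda\ge\xi/2$ *for some* $n\le n^*$;

(iii) $\xi_{i^+}(\Pi_k\mathbf p)\ge\xi-\varepsilon$.

*Proof.* The factor of $D_k$ corresponding to $\{i,i^+\}$ is $\{0\le\xi_i\le\xi_{i^+}\}$, and the other conditions are unchanged. In particular, $\mathbf p^*=\mathbf p-\xi\mathbf e_i$ lies in $\mathbf F_k$, which proves (i).

For (ii) and (iii), we compute exactly an orbit that starts near $\mathbf p$. Write $[x,y]=(x,y,\dots,y)$, $\mu=1-\lambda_1$, and $\kappa=\sqrt{\mu/\lambda_1}$. Then $\mathbf e_i=[\kappa e_i,-e_i/\kappa]$, and likewise for $i^+$. Put $f=f_k$, $e=a_k/\sqrt2$, $\vartheta=\arctan(\sqrt2\,\theta_k)$, and

$$g=\cos\vartheta\,f+\sin\vartheta\,e,\qquad g^\perp=-\sin\vartheta\,f+\cos\vartheta\,e.$$

Thus $g$ is the normalized $k$th generator of $C_1$. Choose $\varphi_1,\varphi_2>0$ and $\varphi\in\,]0,\vartheta[$ such that

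$$\varphi_1+\varphi_2=\vartheta,\qquad\lambda_1\sin2\varphi_1=\mu\sin2\varphi_2,\qquad\sin^2\varphi=\lambda_1\sin^2\varphi_1+\mu\sin^2\varphi_2. \tag{15}$$

The vectors

$$\mathbf b=\frac{[\cos\varphi_1\,g,\ \cos\varphi_2\,f]}{\cos\varphi},\qquad\mathbf n=\frac{[\sin\varphi_1\,g^\perp,\ -\sin\varphi_2\,e]}{\sin\varphi}$$

are orthonormal. Every component of $\mathbf s=\cos\varphi\,\mathbf b-\sin\varphi\,\mathbf n$ equals $\cos\varphi_2\,f+\sin\varphi_2\,e$. From (15) we obtain

$$P_{\mathbf A}\mathbf b=\cos\varphi\,\mathbf s,\qquad P_{\mathbf A}\mathbf n=-\sin\varphi\,\mathbf s. \tag{16}$$

The second equation in (15) also gives $\mu\sin\varphi_2\ge\lambda_1\sin\varphi_1\cos\vartheta$. Inserting this into the third yields

$$\sin\varphi_1\cos\vartheta\le\kappa\sin\varphi. \tag{17}$$

Set $r=\xi/\sqrt2$ and $\mathbf y(\psi)=\sin\psi\,\mathbf b+\cos\psi\,\mathbf n$. The point $\mathbf q=\mathbf p^*+\frac\xi2(\mathbf e_i+\mathbf e_{i^+})$ lies in $\mathbf F_k$. We claim that

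$$T_k\big(\mathbf q+t\,\mathbf y(\psi)\big)=\mathbf q+t\cos\varphi\;\mathbf y(\psi+\varphi)\qquad(0\le t\le r,\ 0\le\psi\le\pi). \tag{18}$$

Represent $\mathbf p^*$ by $(c,u_1,\dots,u_J)$ as in (5). We first check that the projection of $\mathbf q+t\mathbf y(\psi)$ onto the product of the sets defining $T_k$ is $[c,c]+t\sin\psi\,\mathbf b$. This point belongs to that product. For $j\ge2$, the $j$th component of the remainder lies in $C_j^\perp$. Its first component is

$$u=\frac{u_1}{\lambda_1}+\frac{\kappa r}{\sqrt2}(e_i+e_{i^+})+t\cos\psi\,\frac{\sin\varphi_1}{\sin\varphi}\,g^\perp.$$

By (10), $u_1$ is orthogonal to $e_i$ and $e_{i^+}$. Also $c\in\operatorname{span}\{f_0,\dots,f_{k-1}\}$. Hence $u$ is orthogonal to $g$, to $c$, and to all $f_l$ with $l\ne k$. By (17), $\langle u,e_i\rangle\ge0$.

For $l<k$, we have $\langle a_l,u_1\rangle\le0$ and $\langle a_l,e_{i^+}\rangle=0$. We also have $\langle a_l,e_i\rangle\le0$, because $i$ is live. Thus $\langle u,f_l+\theta_la_l\rangle\le0$. So $u$ lies in the polar of the first cone and is orthogonal to the proposed projection, which is therefore correct.

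Now (3) and (16) show that the left side of (18) equals $\mathbf q+t\cos\psi\,\mathbf n+t\sin(\psi+\varphi)\,\mathbf s$. This is the right side. Consequently,

$$T_k^n(\mathbf q+r\mathbf n)=\mathbf q+r\cos^n\!\varphi\;\mathbf y(n\varphi)\qquad(0\le n\le\pi/\varphi). \tag{19}$$

Let $\theta_k\to0$; all limits below are uniform in $\lambda\in Q$. By (15), $\varphi\to0$ and $\sin\varphi_1/\sin\varphi_2\to\kappa^2$. Hence

$$\mathbf b\to\mathbf f_k,\qquad\mathbf n\to\mathbf d:=(\mathbf e_i-\mathbf e_{i^+})/\sqrt2,\qquad(\cos\varphi)^{\pi/\varphi}\to1.$$

Since $\mathbf p=\mathbf q+r\mathbf d$, its orbit stays within $r\,o(1)$ of the orbit (19). At time $\lfloor\pi/(2\varphi)\rfloor$, it is within $r\,o(1)$ of $\mathbf q+r\mathbf f_k$. This proves (ii), because $\mathbf q\perp\mathbf f_k$ and, for fixed $\theta_k$, the angle $\varphi$ is bounded away from zero on $Q$.

At time $\lfloor\pi/\varphi\rfloor$, the orbit is within $r\,o(1)$ of $\mathbf q-r\mathbf d=\mathbf p^*+\xi\mathbf e_{i^+}$. This point is fixed, so the orbit stays that close to it. This proves (iii). ☐

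It remains to make the single operator $T_\infty$ carry out the stages one after another.

**Lemma 3.6 (separation of time scales)** *Fix the vectors $a_k$, compact sets $Q_1\subset Q_2\subset\cdots$ in $\Delta$, and numbers $\delta_k\in\,]0,1]$. Choose $\theta_0=1,n_0,\theta_1,n_1,\dots$ in this order, with each $n_k$ sufficiently large and each $\theta_k$, $k\geq1$, sufficiently small in terms of the preceding choices. Then $\sum_k\theta_k\|a_k\|<+\infty$. Moreover, for $\lambda\in Q_{k+1}$ and $\mathbf x\in\mathbf X_k$ with $\|\mathbf x\|_\lambda\le1$,*

$$\|T_k^{n_k}\mathbf x-\Pi_k\mathbf x\|_\lambda\le\delta_k,\qquad\|T_l^n\mathbf x-T_k^n\mathbf x\|_\lambda\le\delta_k\quad(n\le n_k,\ k<l\le\infty). \tag{20}$$

*Proof.* The admissible pairs $(\lambda,\mathbf x)$ form a compact set. On it, the functions $d_\lambda(T_k^n\mathbf x,\mathbf F_k)$ are upper semicontinuous by (5), and they decrease to zero. By Dini's theorem, they converge uniformly. The first inequality follows, since $\|T_k^n\mathbf x-\Pi_k\mathbf x\|_\lambda\le2d_\lambda(T_k^n\mathbf x,\mathbf F_k)$.

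Put $\sigma=\sum_{s>k}\theta_s\|a_s\|$, and consider the two versions of $C_1$ that define $T_k$ and $T_l$. Every point $y$ of either cone is within $\sigma\|y\|$ of the other. If $y$ and $y'$ are the two projections of a point $x$, it follows that

$$\langle x-y,y'-y\rangle\le\sigma\|x\|^2,\qquad\langle x-y',y-y'\rangle\le\sigma\|x\|^2.$$

Adding these gives $\|y-y'\|\le\sqrt{2\sigma}\,\|x\|$. Since $R_{\mathbf A}$ is a linear isometry, $\|T_l\mathbf y-T_k\mathbf y\|_\lambda\le\sqrt{2\sigma}\,\|\mathbf y\|_\lambda$ for all $\mathbf y$. By nonexpansiveness, $\|T_l^n\mathbf x-T_k^n\mathbf x\|_\lambda\le n\sqrt{2\sigma}$. It therefore suffices to require $\theta_s\|a_s\|\le2^{-s-1}\delta_k^2/n_k^2$ for all $k<s$. ☐

## 4 Three or more sets

We first confine the failure of norm convergence to a prescribed compact set of weights.

**Proposition 4.1** *Let $K\subset\Delta$ be nonempty and compact, and let $\rho_m\colon\Delta\to[0,1]$, $m\ge1$, be continuous. The data in (7) can be chosen so that the following hold.*

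(i) *If $\lambda\notin K$, then $(\mathbf x_n)$ converges in norm for every starting point.*

(ii) *If $\rho_m(\lambda)\to0$, then $(z_n)$ converges in norm for every starting point.*

(iii) *If $\lambda\in K$ and $\mathbf x_0=\mathbf f_0$, then $(\mathbf x_n)$ does not converge in norm. If in addition $\rho_m(\lambda)\not\to0$, neither does $(z_n)$.*

*Proof.* Put $h(\lambda)=\min\{1,d(\lambda,K)\}$ and $E_*=\min_{\lambda\in K}\lambda_1(1-\lambda_1)/8$. Choose compact sets $K\subset Q_1\subset Q_2\subset\cdots$ with union $\Delta$, and numbers $\varepsilon_m>0$ with $3\sum_m\varepsilon_m\le E_*$.

*Step 1: the vectors $a_k$.* Take an index $i_1$ of type $1$, and set $a_0=-e_{i_1}$ and $k_1=0$. Round $m$ starts at time $k_m$ with a live index $i_m$ and ends at time $k_{m+1}$. It consists of four operations, each with $Q=Q_m$ and $\varepsilon=\varepsilon_m/7$.

1. Apply a divider with function $h$ to $i_m$. Its first output, denoted by $o_m$, is never used again.
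2. Apply a divider with function $\rho_m$ to the second output, obtaining $i'$ and $i''$.
3. Apply a collision to $i'$, with a new index $i^+$.
4. Apply a junction to the port $\{i',i^+,i''\}$, with a single output $i_{m+1}$ of type $1$.

At time $k_m$, the indices $o_1,\dots,o_{m-1},i_m$ are live, and all other indices in $\mathcal I_{k_m}$ are dead. Let $\mathcal I$ be the set of all indices created.

*Step 2: the numbers $\theta_k$.* Choose a decreasing positive sequence $(\delta_k)$ such that $3\sum_{k_m\le k<k_{m+1}}\delta_k\le\varepsilon_m$ for every $m$. Choose $\theta_k$ and $n_0<n_1<\cdots$ by Lemma 3.6. At each collision stage, also take $\theta_k$ as small as Proposition 3.5 requires, and take $n_k\ge n_{k-1}+n^*$.

*Step 3: a chain through one round.* Let $\lambda\in Q_m$, let $\mathbf p_{k_m},\dots,\mathbf p_{k_{m+1}}$ be a chain, and set $E=\xi_{i_m}(\mathbf p_{k_m})^2$. By Proposition 3.1,

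$$\mathbf p^\flat=\mathbf p_{k_m}-\sqrt E\,\mathbf e_{i_m}\ \text{ is fixed by }T_l\text{ for }k_m\le l\le\infty. \tag{21}$$

The chain thus stays within $\sqrt E$ of $\mathbf p^\flat$. By Bessel's inequality, the sum of $\xi_i^2$ over the indices created in round $m$ never exceeds $E$.

Write $h=h(\lambda)$ and $\rho=\rho_m(\lambda)$. Just before the collision, (11) and (14) give

$$\xi_{o_m}^2\ge hE-\varepsilon,\qquad\xi_{i'}^2\ge\rho(1-h)E-2\varepsilon,\qquad\xi_{i''}^2\ge(1-\rho)(1-h)E-2\varepsilon.$$

These three squares sum to at most $E$. Hence the value $\xi$ of $\xi_{i'}$ entering the collision satisfies

$$|\xi^2-\rho(1-h)E|\le\varepsilon_m. \tag{22}$$

After the collision, $\xi_{i^+}^2\ge\xi^2-2\varepsilon$. After the last junction, therefore, $\xi_{i_{m+1}}^2\ge(1-h)E-7\varepsilon$. On the other hand, $\xi_{i_{m+1}}^2\le E-\xi_{o_m}^2$. Thus

$$\big|\xi_{i_{m+1}}(\mathbf p_{k_{m+1}})^2-(1-h)E\big|\le\varepsilon_m. \tag{23}$$

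By (22) and Propositions 3.2, 3.4, and 3.5(i), all defects in the round are at most $\sqrt{\rho+\varepsilon_m}$.

*Step 4: the true orbit.* Fix $\lambda\in\Delta$ and $\mathbf x_0\in\bigcup_k\mathbf X_k$ with $\|\mathbf x_0\|_\lambda\le1$, and let $\mathbf x_n=T_\infty^n\mathbf x_0$. Consider any $m$ for which $\lambda\in Q_m$ and $\mathbf x_0\in\mathbf X_{k_m}$. Let $(\mathbf p_k)$ be the chain through round $m$ that starts at $\Pi_{k_m}\mathbf x_0$.

For $k_m<k\le k_{m+1}$, we have $k\ge m$. So (20) gives $\|T_k^{n_{k-1}}\mathbf x_0-\Pi_{k-1}\mathbf x_0\|_\lambda\le2\delta_{k-1}$. Applying $\Pi_k$ and arguing by induction, we get

$$\|\Pi_k\mathbf x_0-\mathbf p_k\|_\lambda\le2\sum_{k_m\le l<k}\delta_l\le\varepsilon_m. \tag{24}$$

Another application of (20), together with the nonexpansiveness of $T_k$, gives

$$\|\mathbf x_{n_{k-1}+n}-T_k^n\mathbf p_{k-1}\|_\lambda\le\delta_k+2\sum_{k_m\le l<k}\delta_l\le\varepsilon_m\qquad(0\le n\le n_k-n_{k-1}). \tag{25}$$

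Put $E_m=\xi_{i_m}(\Pi_{k_m}\mathbf x_0)^2$. By (23) and (24),

$$|E_{m+1}-(1-h(\lambda))E_m|\le3\varepsilon_m. \tag{26}$$

*Step 5: conclusions.* By homogeneity, density, and Proposition 2.1(i), it suffices to prove (i) and (ii) for the starting points of Step 4.

(i): Here $h(\lambda)>0$, so (26) gives $E_m\to0$. By (21) and (25),

$$d_\lambda(\mathbf x_{n_{k_m}},\operatorname{Fix}T_\infty)\le\sqrt{E_m}+\varepsilon_m\to0.$$

Now apply Proposition 2.1(ii).

(ii): The shadows of the points of $\mathbf F_k$ lie in $C$. For large $m$, the bound on the defects and (25) therefore give

$$d(z_n,C)\le\sqrt{\rho_m(\lambda)+\varepsilon_m}+\varepsilon_m\qquad(n_{k_m}\le n\le n_{k_{m+1}}).$$

Now apply Proposition 2.1(iii).

(iii): For the sets defining $T_0$, the projection of $\mathbf f_0$ is $(\frac12(f_0-e_{i_1}),f_0,\dots,f_0)$. By (3), $\xi_{i_1}(T_0\mathbf f_0)=\frac12\sqrt{\lambda_1(1-\lambda_1)}$. By (6), it follows that $E_1\ge2E_*$.

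Step 4 applies to every $m\ge1$, and $h(\lambda)=0$. Hence (26) gives $E_m\ge E_*$ for all $m$. By (25),

$$\langle\mathbf x_{n_{k_m}},\mathbf e_{i_m}\rangle_\lambda\ge\sqrt{E_*}-\varepsilon_m.$$

Since $(\mathbf e_{i_m})$ is orthonormal, $(\mathbf x_n)$ does not converge in norm.

Finally, suppose that $\rho_m(\lambda)\ge\eta>0$ for infinitely many $m$. For each large such $m$, let $k$ be the collision stage of round $m$. By (22), (25), and Proposition 3.5(ii), some $n\in[n_{k-1},n_k]$ satisfies

$$\langle z_n,f_k\rangle\ge\tfrac12\sqrt{\eta E_*-\varepsilon_m}-\varepsilon_m.$$

Since $(f_k)$ is orthonormal, $(z_n)$ does not converge in norm. ☐

**Theorem 4.2 (the weights that give norm convergence)** *Let $J\ge3$, let $X=\ell^2$, and let $G,S\subset\Delta$. The following are equivalent.*

(i) *$G$ is a $G_\delta$ set, $S$ is an $F_{\sigma\delta}$ set, and $G\subset S$.*

(ii) *There are sets as in (2) and a point $\mathbf x_0\in\mathbf X$ such that $G(\mathbf x_0)=G$ and $S(\mathbf x_0)=S$.*

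(iii) *There are sets as in (2) such that $G_*=G$ and $S_*=S$.*

(iv) *There are a closed convex cone $C_1$, closed linear subspaces $C_2,\dots,C_J$, and a point $\mathbf x_0\in\mathbf A$ such that*

$$G_*=G(\mathbf x_0)=G\qquad\text{and}\qquad S_*=S(\mathbf x_0)=S.$$

*Proof.* Item (iv) implies (ii) and (iii). Each of these implies (i), by Proposition 2.2.

Assume (i). If $G=\Delta$, take $C_1=\dots=C_J=\{0\}$. Otherwise, write $\Delta\setminus G=\bigcup_{\nu\in\mathbb N}K_\nu$ with nonempty compact sets $K_\nu$. Choose $(\rho_m)$ for $S$ by Lemma 2.3, and apply Proposition 4.1 to each $K_\nu$ with these functions. Form the Hilbert direct sums of the resulting spaces and sets. Let the $\nu$th block of $\mathbf x_0$ be $2^{-\nu}\mathbf f_0$.

The iteration acts on each block separately, and the norm of each block is nonincreasing by (6). By dominated convergence, the iterates converge in norm if and only if they do so in every block. The same is true of the shadows.

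Proposition 4.1(i) now gives $G\subset G_*$, and Proposition 4.1(ii) gives $S\subset S_*$. If $\lambda\notin G$, then $\lambda$ lies in some $K_\nu$, so $\lambda\notin G(\mathbf x_0)$ by Proposition 4.1(iii). If $\lambda\notin S$, then $\lambda$ again lies in some $K_\nu$, and $\rho_m(\lambda)\not\to0$. Hence $\lambda\notin S(\mathbf x_0)$. This proves (iv). ☐

**Example 4.3** Let $J=3$ and $\bar\lambda=(\frac13,\frac13,\frac13)$. The choice $G=S=\Delta\setminus\{\bar\lambda\}$ gives a cone and two subspaces for which Spingarn's method converges in norm from every starting point if and only if the weights are not all equal. The choice $G=S=\{\bar\lambda\}$ gives the opposite behavior.

**Example 4.4** Let $J\ge3$, $G=\varnothing$, and $S=\Delta\cap\mathbb Q^J$. Then the shadows converge in norm from every starting point exactly when the weights are rational. The iterates $(\mathbf x_n)$ can never behave in this way, since $\Delta\cap\mathbb Q^J$ is not a $G_\delta$ set.

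**Remark 4.5**

(i) The one nonlinear set in Theorem 4.2(iv) is needed. For intersecting closed affine subspaces, $G_*=\Delta$ by [1, Corollary 4.5].

(ii) Every $F_{\sigma\delta}$ set also occurs as $S_*$ for $J\geq3$ pairwise disjoint sets that have least-squares solutions for all weights. Indeed, replace the sets of Theorem 4.2(iv) by $C_j\times\{j\}\subset X\times\mathbb R$. The new coordinate of $z_n$ equals $\sum_jj\lambda_j$ for all $n\ge1$.

## 5 Two sets

The assumption $J\ge3$ entered through Lemma 3.3. We close by showing that Theorem 4.2(iv) has no analogue for two sets. The proof compares the tail of one orbit with an orbit of another scheme, in the spirit of Passty [14].

**Theorem 5.1** *Let $J=2$ and $C_1\cap C_2\ne\varnothing$. Then each of $G_*$ and $S_*$ is either empty or equal to $\Delta$.*

*Proof.* Let $\lambda\in\Delta$ and $h=\sqrt{\lambda_1\lambda_2}\le\frac12$. The map

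$$(x_1,x_2)\mapsto w=\big(\lambda_1x_1+\lambda_2x_2,\ h(x_1-x_2)\big)$$

is an isometry of $(\mathbf X,\|\cdot\|_\lambda)$ onto $X\times X$ with its usual norm. The first component of $w$ is the shadow. On $X\times X$, define the skew isometry $\Omega(p,q)=(-q,p)$, and let $M$ be the operator with graph

$$\big\{\big((b_2,u_1),\,(u_1+u_2,\ b_1-b_2)\big):\ u_j\in N_{C_j}(b_j)\big\}.$$

This operator is independent of $\lambda$. It is monotone, because the relevant inner product for two points of its graph equals $\sum_j\langle b_j-b_j',u_j-u_j'\rangle$.

Let $(w_n)$ be the image of an orbit of $T_\lambda$. At step $n$, put $b_j=P_{C_j}x_{n,j}$, $u_j=\lambda_j(x_{n,j}-b_j)/h$, and $v_n=(u_1+u_2,b_1-b_2)$. By (3), $w_{n+1}=(\lambda_1b_1+\lambda_2b_2,\ \lambda_2u_1-\lambda_1u_2)$. Therefore

$$w_{n+1}=w_n-hv_n,\qquad v_n\in M(w_{n+1}+\lambda_1\Omega v_n). \tag{27}$$

Since $T_\lambda$ is firmly nonexpansive and has a fixed point, $(\|v_n\|)$ is nonincreasing and square summable. Let $w(t)$ be the piecewise affine path with $w(nh)=w_n$. Let $v(t)=v_n$ for $nh\le t<(n+1)h$.

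Now take $\lambda'\in\Delta$. Let $(w_m')$, $(v_m')$, and $h'$ be the corresponding objects for $\lambda'$, with $w_0'=w_0$. Put $r_m=w(mh')-w_m'$.

Fix $m$. Let $\bar v$ be the average of $v(t)$ over $[mh',(m+1)h'[$, and put $y=\bar v-v_m'$ and $\sigma=\|v(mh')\|$. Then $r_m=r_{m+1}+h'y$. For $t$ in this interval, (27) shows that

$$v(t)\in M\big(w((m+1)h')+e(t)\big)\qquad\text{with }\|e(t)\|\le2\sigma.$$

By monotonicity,

$$\langle r_{m+1}+e(t)-\lambda_1'\Omega v_m',\ v(t)-v_m'\rangle\ge0.$$

Average over $t$, using $\langle\Omega v_m',y\rangle=\langle\Omega\bar v,y\rangle$ and $\|v(t)-v_m'\|\le\|y\|+2\sigma$. This gives $\langle r_{m+1},y\rangle\ge-3\sigma\|y\|-4\sigma^2$. Hence

$$\|r_{m+1}\|^2-\|r_m\|^2\le6h'\sigma\|y\|+8h'\sigma^2-h'^2\|y\|^2\le13\sigma^2.$$

Summing over $m$, we obtain

$$\sup_m\|w(mh')-w_m'\|^2\le13\,(1+h/h')\sum_n\|v_n\|^2. \tag{28}$$

Apply (28) to the tail $(w_n)_{n\ge N}$. Each of its terms is within $h'\|v_N\|$ of one of the sampled points. Given $\varepsilon>0$ and a sufficiently large $N$, there is thus an orbit $(w_m')$ for $\lambda'$ such that

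$$\|w_n-w'_{\lfloor(n-N)h/h'\rfloor}\|\le\varepsilon\qquad(n\ge N).$$

If $\lambda'\in G_*$, all these orbits converge in norm, so $(w_n)$ is a Cauchy sequence. Thus $\lambda\in G_*$. The same argument, applied to first components, shows that $\lambda'\in S_*$ implies $\lambda\in S_*$. ☐

**Remark 5.2** Theorem 5.1 concerns intersecting sets and convergence from every starting point in $\mathbf X$. For $J=2$, we have not determined the possible sets $G(\mathbf x_0)$ and $S(\mathbf x_0)$ for a single starting point, nor the possible sets $S_*$ when $C_1\cap C_2=\varnothing$.

## References

[1] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle, *J. Approx. Theory,* vol. 185, pp. 63–79, 2014.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces,* 2nd ed., New York: Springer, 2017.

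[3] H. H. Bauschke, P. L. Combettes, and D. R. Luke, Finding best approximation pairs relative to two closed convex sets in Hilbert spaces, *J. Approx. Theory,* vol. 127, pp. 178–192, 2004.

[4] H. H. Bauschke, M. N. Dao, and W. M. Moursi, The Douglas–Rachford algorithm in the affine-convex case, *Oper. Res. Lett.,* vol. 44, pp. 379–382, 2016.

[5] H. H. Bauschke, E. Matoušková, and S. Reich, Projection and proximal point methods: convergence results and counterexamples, *Nonlinear Anal.,* vol. 56, pp. 715–738, 2004.

[6] H. H. Bauschke and W. M. Moursi, On the Douglas–Rachford algorithm, *Math. Program.,* vol. 164, pp. 263–284, 2017.

[7] H. H. Bauschke and T. T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829, 2026.

[8] M. N. Bùi and P. L. Combettes, The Douglas–Rachford algorithm converges only weakly, *SIAM J. Control Optim.,* vol. 58, pp. 1118–1120, 2020.

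[9] M. N. Bùi, H. Luo, and X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147, 2026.

[10] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.,* vol. 57, pp. 35–61, 2004.

[11] M. S. Keane and G. L. O'Brien, A Bernoulli factory, *ACM Trans. Model. Comput. Simul.,* vol. 4, pp. 213–219, 1994.

[12] P. L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.,* vol. 16, pp. 964–979, 1979.

[13] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations,* vol. 26, pp. 347–374, 1977.

[14] G. B. Passty, Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing, *Houston J. Math.,* vol. 7, pp. 103–110, 1981.

[15] W. Sierpiński, Sur l'ensemble des points de convergence d'une suite de fonctions continues, *Fund. Math.,* vol. 2, pp. 41–49, 1921.

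[16] J. Quan and P. Patrinos, A convex feasibility problem for which Douglas–Rachford converges only weakly, arXiv preprint, 2026; as cited in [7].

[17] J. E. Spingarn, Partial inverse of a monotone operator, *Appl. Math. Optim.,* vol. 10, pp. 247–265, 1983.

[18] B. F. Svaiter, On weak convergence of the Douglas–Rachford method, *SIAM J. Control Optim.,* vol. 49, pp. 280–287, 2011.
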